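# Sharp bounds on the effect of pairing in inertial algorithms for linear split common fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen's inertial Krasnosel'skiĭ–Mann algorithm for split common fixed point problems composes each input operator with one output operator, and it converges however they are paired. We determine how much the pairing can change the speed when the operators are projections onto affine subspaces. Let $L<2$ bound the normalized step sizes, let $\alpha=\frac2\pi\arcsin\frac{\sqrt L}{2}$, and let $d$ be the codimension of the solution set. For equal weights and finite $d$, the spectral gaps of two pairings differ by a factor $O(d^\alpha)$. Exchanging two of three output constraints can attain this order, which is $d^{1/3}$ for $L=1$. For sufficiently ill-conditioned problems of any dimension, we prove a lower bound on the number of steps needed to reach a small relative error $\varepsilon$, starting at rest. In this regime, pairing, relaxation and inertia bounded by $\vartheta<1$ can together reduce the worst-case number of steps by a factor of order $\min\{d,\log(1/\varepsilon)\}^\alpha/(1-\vartheta)$, and by no more. As applications, we compare two ways of equalizing the numbers of constraints, and cyclic with simultaneous projections.

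**MSC:** 47H09; 47J25; 47A12; 65F10

**Keywords:** Inertial methods; Lower bounds; Numerical range; Products of projections; Split common fixed point problems

## 1 Introduction

Let $\mathcal H,\mathcal K_1,\dots,\mathcal K_r$ be real Hilbert spaces, $U_i:\mathcal H\to\mathcal H$ and $T_j:\mathcal K_j\to\mathcal K_j$ operators, and $A_j:\mathcal H\to\mathcal K_j$ bounded linear operators. Chen, Sahu, and Wong [6] studied the following extension of a problem of Censor and Segal [4].

*General Split Common Fixed Point Problem* (GSCFPP)

$$\text{Find } x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i)\ \text{ with }\ A_jx\in\operatorname{Fix}(T_j),\quad j=1,\dots,r.$$

Denote its solution set by $\Gamma$. For $p=r$, Chen [5] combined the inertial step of [2, 16] with the operator

$$S=\sum_{i=1}^p\omega_iU_i\big(I-\gamma_iA_i^*(I-T_i)A_i\big),\qquad \omega_i>0,\quad\sum_{i=1}^p\omega_i=1,\tag{1.1}$$

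and obtained the iteration

$$z_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-s_n)z_n+s_nSz_n.\tag{1.2}$$

Theorem 3.7 of [5] gives weak convergence under suitable assumptions, which include $0\le\vartheta_n\le\vartheta<1$ and

$$\sum_{n=1}^\infty\vartheta_n\|x_n-x_{n-1}\|^2<\infty.\tag{1.3}$$

The speed of convergence is examined there only numerically.

The operator (1.1) contains a choice that the problem does not. It pairs the $i$th input constraint with the $i$th output constraint, although both lists can be numbered arbitrarily. When $p\ne r$, two ways of filling the shorter list are offered in [5]: add identity operators, following Wang and Xu [21], or repeat operators. We ask how far the algorithm can be accelerated by these choices, together with $\vartheta_n$ and $s_n$.

We answer this for consistent *linear* problems, in which all $U_i$ and $T_j$ are projections onto closed affine subspaces. The step sizes allowed in [5] are then those with $\gamma_i\|A_i\|^2\le L$ for some $L\in(0,2)$. The answer is governed by

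$$\alpha=\frac2\pi\arcsin\frac{\sqrt L}{2}\in\Big(0,\frac12\Big).\tag{1.4}$$

Let $d$ be the codimension of $\Gamma$, and let $\mu$ be the ratio of the weighted squared residuals to the squared distance from $\Gamma$ at the starting point $x_0=x_1$. If $\varepsilon\le e^{-10}$ and $\mu$ is sufficiently small, we show that every run needs at least a constant times

$$\frac{1-\vartheta}{\mu}\cdot\frac{\log(1/\varepsilon)}{\min\{d,\log(1/\varepsilon)\}^{\alpha}}\tag{1.5}$$

steps to reach relative error $\varepsilon$. We then construct problems with $p=r=3$ that attain (1.5), but lose the whole factor $\min\{d,\log(1/\varepsilon)\}^\alpha$ when two output constraints are exchanged. For $L=1$ and large $d$, the pairing thus decides between $\log^{2/3}(1/\varepsilon)$ and $\log(1/\varepsilon)$ in the iteration count.

The closest comparison results that we know concern cyclic and simultaneous projections. For two subspaces, the exact rates of Kayalar and Weinert [11] and of Reich and Zalas [17, 18] show that the spectral gaps of these methods differ by a factor of at most four. The effect of ordering is studied in [8, 15], and slowdowns of cyclic methods that grow with the number of sets are exhibited in [19]. In our results the number of sets is fixed and the gain grows with the dimension. In particular, for $p\ge3$ subspaces of $\mathbb R^d$, the factor four is replaced by the sharp order $d^{1-2/p}$.

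Several ingredients are known. Numerical ranges of products of projections were located in [3, 12, 20]. Lower bounds for orbits of analytic semigroups, with an exponent fixed by the angle of a sector, go back to [1, 13]. Phragmén–Lindelöf arguments for sectorial operators are classical [10], and a sectorial numerical range is used in [22] to limit a rate of decay in a different problem. Our model matrix is a finite version of the fractional power examples of Lyubich [14] and Dungey [9]. To our knowledge, the bound (1.5), its attainment by projections, and the resulting sharp comparisons are new.

Section 2 collects facts on sectorial operators. Section 3 contains the lower bound and the matching example. The two applications are given in Sect. 4.

## 2 Preliminaries

Operators on a real space are extended to its complexification when needed. We write $\rho(G)$ for the spectral radius, $W(G)=\{\langle Gx,x\rangle:\|x\|=1\}$ for the numerical range, and $\operatorname{Re}G=(G+G^*)/2$. In this section $\alpha\in(0,1)$ is arbitrary. Put

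$$\psi=\frac{\pi\alpha}{2},\qquad\beta=\frac1\alpha,\qquad\Sigma=\{z\ne0:|\arg z|<\psi\}.$$

Powers are principal, so $z\mapsto z^\beta$ maps $\Sigma$ onto the open right half-plane.

**Definition 2.1** A bounded linear operator $G$ is said to be

- *$\alpha$-sectorial* if $W(G)\subset\overline\Sigma$;
- *strictly $\alpha$-sectorial* if $\overline{W(G)}\subset\Sigma$.

If $G$ is $\alpha$-sectorial, then $G+\epsilon I$ is strictly $\alpha$-sectorial for every $\epsilon>0$.

**Lemma 2.2** ([7]) *If $G$ is a bounded linear operator on a complex Hilbert space and $f$ is holomorphic near $\overline{W(G)}$, then $\|f(G)\|\le(1+\sqrt2)\sup_{W(G)}|f|$.*

We use this lemma with the larger constant $5/2$.

**Lemma 2.3** *Let $G$ be $\alpha$-sectorial and let $H=\operatorname{Re}G$ be invertible.*

(a) *$|\langle Gx,y\rangle|\le\sec\psi\,\langle Hx,x\rangle^{1/2}\langle Hy,y\rangle^{1/2}$ for all $x,y$.*

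(b) *If $G$ acts on $\mathbb C^k$, then $G=Z^*(I-\sin\psi\,\Theta)Z$ with $Z$ invertible and $\Theta$ unitary.*

*Proof* We have $G=H^{1/2}(I+\mathrm iY)H^{1/2}$, where $Y$ is self-adjoint and $\|Y\|\le\tan\psi$. Hence $\|I+\mathrm iY\|\le\sec\psi$, which gives (a).

For (b), write $I+\mathrm iY=\Omega^*\operatorname{diag}(\lambda_j)\Omega$ with $\Omega$ unitary and $\lambda_j\in\overline\Sigma\setminus\{0\}$. The circle $|z-1|=\sin\psi$ meets every ray of $\overline\Sigma$. Thus $\lambda_j=r_j^2(1-w_j\sin\psi)$ with $r_j>0$ and $|w_j|=1$. Take $Z=\operatorname{diag}(r_j)\Omega H^{1/2}$ and $\Theta=\operatorname{diag}(w_j)$. ∎

**Lemma 2.4** *For $\operatorname{Re}w>0$ and $\operatorname{Re}v>0$, put*

$$B_v(w)=\frac{1-w/v}{1+w/\bar v},\qquad E(w)=\exp\big(1-(1+w)^\alpha\big).$$

(a) *$|B_v(w)|\le1$ and $|1-B_v(w)|\le2|w|/|v|$.*

(b) *$|1+w|\ge\max\{1,|w|\}$ and $|1-(1+w)^{-1}|\le|w|$.*

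(c) *$|E(w)|\le1$ and $|1-E(w)|\le|w|$. If $\alpha\le1/2$ and $|w|^\alpha\ge5$, then $|E(w)|\le\exp(-|w|^\alpha/2)$.*

*Proof* Part (a) follows from

$$|B_v(w)|=\frac{|v-w|}{|\bar v+w|},\qquad|1-B_v(w)|=\frac{2|w|\operatorname{Re}v}{|v|\,|\bar v+w|},$$

and (b) is immediate.

For (c), concavity of $\log\cos$ gives $\cos\alpha\theta\ge\cos^\alpha\theta$ for $|\theta|<\pi/2$. Therefore $\operatorname{Re}(1+w)^\alpha\ge(1+\operatorname{Re}w)^\alpha\ge1$, so $|E|\le1$ and $|E'|\le1$. Since $E(0)=1$, we get $|1-E(w)|\le|w|$. Under the additional assumptions, $\operatorname{Re}(1+w)^\alpha\ge|w|^\alpha/\sqrt2\ge1+|w|^\alpha/2$. ∎

We combine these bounds by means of the inequality $|1-\prod_jf_j|\le\sum_j|1-f_j|$, which holds when all $|f_j|\le1$.

**Lemma 2.5** *Let $N$ be the nilpotent shift on $\mathbb C^k$, with $Ne_j=e_{j+1}$ for $j<k$ and $Ne_k=0$. Define $G_0=(I-N)^\alpha$ by the binomial series.*

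(a) *$G_0$ is $\alpha$-sectorial, $\operatorname{Re}G_0$ is invertible, and the only eigenvalue of $G_0$ is $1$.*

(b) *$\|e^{-tG_0}\|\le2^ke^{-t/2}$ for $t\ge0$.*

(c) *There is a unit vector $v$ with $\|G_0v\|\le(2/(k+1))^\alpha$.*

*Proof* We have $(1-z)^\alpha=1-\sum_{j\ge1}c_jz^j$, where $c_j\ge0$ and $\sum_jc_j=1$. So $G_0=I-K$ with $\|K\|\le1$ and $K^k=0$. Moreover,

$$\langle G_0x,x\rangle=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm i\theta})^\alpha\Big|\sum_{j=1}^kx_je^{\mathrm ij\theta}\Big|^2d\theta,$$

and $(1-e^{\mathrm i\theta})^\alpha\in\Sigma$ for $0<\theta<2\pi$. This proves (a). Part (b) follows from

$$\|e^{-tG_0}\|\le e^{-t}\sum_{j<k}\frac{t^j}{j!}\le e^{-t}2^ke^{t/2}.$$

For (c), let $\mathbf 1=(1,\dots,1)$. Since $\langle N^j\mathbf1,\mathbf1\rangle=k-j$ for $j<k$, the number $\langle G_0^{-1}\mathbf1,\mathbf1\rangle$ is the coefficient of $z^{k-1}$ in $(1-z)^{-\alpha-2}$. Hence

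$$\|G_0^{-1}\|\ge\frac{\langle G_0^{-1}\mathbf1,\mathbf1\rangle}{k}=\prod_{j=2}^k\Big(1+\frac\alpha j\Big)\ge\prod_{j=2}^k\Big(1+\frac1j\Big)^\alpha=\Big(\frac{k+1}2\Big)^\alpha.\qquad∎$$

Factor $G_0$ as in Lemma 2.3(b), and let $\nu>0$ be the smallest eigenvalue of $Z^*Z$. Since $\operatorname{Re}G_0\ge(1-\sin\psi)Z^*Z$, Lemma 2.5(c) gives

$$G_0=Z^*(I-\sin\psi\,\Theta)Z,\qquad\nu\le\frac1{1-\sin\psi}\Big(\frac2{k+1}\Big)^\alpha.\tag{2.1}$$

## 3 Iteration bounds for the linear GSCFPP

In this section $p=r$, $U_i=P_{C_i}$ and $T_i=P_{Q_i}$, where $C_i\subset\mathcal H$ and $Q_i\subset\mathcal K_i$ are closed affine subspaces. We assume that $\emptyset\ne\Gamma\ne\mathcal H$, $\gamma_i>0$ and $\gamma_i\|A_i\|^2\le L$, where $L\in(0,2)$. Unless stated otherwise, $\alpha$ is given by (1.4), so that $\sin\psi=\sqrt L/2<1/\sqrt2$.

After a translation by a point of $\Gamma$, all the subspaces are linear. Put $d=\dim\Gamma^\perp\le\infty$ and, for $x\notin\Gamma$,

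$$\mu(x)=\frac{\sum_{i}\omega_i\big(\operatorname{dist}^2(x,C_i)+\gamma_i\operatorname{dist}^2(A_ix,Q_i)\big)}{\operatorname{dist}^2(x,\Gamma)},\qquad\mu_*=\inf_{x\notin\Gamma}\mu(x).$$

A small value of $\mu_*$ means that the problem is ill conditioned. When $\omega_i=1/p$, a *pairing* is a numbering of the triples $(A_j,Q_j,\gamma_j)$. It affects $S$, but not $\Gamma$, $d$ or $\mu$. For $d<\infty$, the *spectral gap* is $\operatorname{gap}(S)=1-\rho(S|_{\Gamma^\perp})$.

**Algorithm 3.1** (iKMA of [5], started at rest) Fix $\vartheta\in[0,1)$. Take $x_0=x_1=x$ and define $x_{n+1}$ by (1.2), with any $\vartheta_n\in[0,\vartheta]$ and $s_n\in(0,1]$.

The parameters may depend in any way on the data and on the iterates, and (1.3) is not required. A run *reaches accuracy $\varepsilon$ at step $n$* if $\operatorname{dist}(x_{n+1},\Gamma)\le\varepsilon\operatorname{dist}(x,\Gamma)$. The *plain iteration* is the case $\vartheta_n\equiv0$, $s_n\equiv1$. We use the abbreviations

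$$\delta=1-\vartheta,\qquad\ell=\log(1/\varepsilon),\qquad m=\min\{d,\ell\}.$$

Set $a_i=\gamma_iA_i^*(I-P_{Q_i})A_i$ and $b_i=I-P_{C_i}$, and define

$$M=\sum_i\omega_i(a_i+b_i),\qquad G=I-S=M-\sum_i\omega_ib_ia_i.$$

The operators $a_i$ and $b_i$ are self-adjoint and vanish on $\Gamma$, so they leave $\Gamma^\perp$ invariant. From now on all operators are restricted to $\Gamma^\perp$, where $\mu(x)=\langle Mx,x\rangle/\|x\|^2$.

**Lemma 3.2** *The operator $G$ is $\alpha$-sectorial, $\operatorname{Re}G\le(1+\sin\psi)M$, and*

$$\|S\|\le1-\frac{(2-L)\mu_*}{10}.\tag{3.1}$$

*Proof* We have $\|a_ix\|^2\le L\langle a_ix,x\rangle$ and $\|b_ix\|^2=\langle b_ix,x\rangle$. Thus

$$|\langle(G-M)x,x\rangle|\le\sum_i\omega_i\|a_ix\|\|b_ix\|\le\frac{\sqrt L}2\langle Mx,x\rangle=\sin\psi\,\langle Mx,x\rangle,$$

which proves the first two claims. With $y_i=x-a_ix$, as in [5, Lemma 3.3],

$$\|P_{C_i}y_i\|^2\le\|x\|^2-(2-L)\langle a_ix,x\rangle-\|b_iy_i\|^2.$$

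Also $\|b_ix\|^2\le2\|b_iy_i\|^2+2\|a_ix\|^2$, and hence

$$\langle(a_i+b_i)x,x\rangle\le5\langle a_ix,x\rangle+2\|b_iy_i\|^2\le\frac5{2-L}\big(\|x\|^2-\|P_{C_i}y_i\|^2\big).$$

By convexity, $\|Sx\|^2\le(1-(2-L)\mu_*/5)\|x\|^2$, and (3.1) follows. ∎

Every run satisfies $x_{n+1}-P_\Gamma x=q_n(G)(x-P_\Gamma x)$, where $q_{-1}=q_0=1$ and

$$q_n(z)=(1-s_nz)\big(q_{n-1}(z)+\vartheta_n(q_{n-1}(z)-q_{n-2}(z))\big).$$

**Lemma 3.3** *With $t=3n/\delta$ and $R_*=\delta^2/8$, the polynomial $q=q_n$ satisfies*

$$|q(z)|\le e^{t|z|}\quad(z\in\mathbb C),\qquad|q(z)|\ge e^{-t|z|}\quad(|z|\le R_*).\tag{3.2}$$

*Proof* Put $D_n=q_n-q_{n-1}$ and $\Phi_n=|q_n|+(\vartheta/\delta)|D_n|$. The recursion gives $|D_n|\le\vartheta|D_{n-1}|+|z|\Phi_{n-1}$. Therefore

$$\Phi_n\le|q_{n-1}|+|D_n|/\delta\le(1+|z|/\delta)\Phi_{n-1}.$$

Since $\Phi_0=1$, the upper bound follows.

Let $|z|\le R_*$ and write $q_n=(1-\eta_n)q_{n-1}$. Then $\eta_0=0$ and

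$$\eta_n=s_nz+(1-s_nz)\frac{\vartheta_n\eta_{n-1}}{1-\eta_{n-1}}.\tag{3.3}$$

We claim that $|\eta_n|\le2|z|/\delta\le\delta/4$, which also shows that these quotients are defined. If the claim holds for $n-1$, then

$$|\eta_n|\le|z|+\frac{(1+\delta/8)(1-\delta)}{1-\delta/4}\cdot\frac{2|z|}\delta\le|z|+\Big(1-\frac\delta2\Big)\frac{2|z|}\delta=\frac{2|z|}\delta.$$

Finally, $1-y\ge e^{-3y/2}$ on $[0,1/4]$, so $|q_n|=\prod_{j=1}^n|1-\eta_j|\ge e^{-3n|z|/\delta}$. ∎

### 3.1 A lower bound for every run

In the next two statements, $\alpha\in(0,1)$ is arbitrary and $G$ is a general operator.

**Lemma 3.4** *Let $G$ be strictly $\alpha$-sectorial, $\|u\|=1$, and $\Lambda\ge100\sec^2\psi\,\operatorname{Re}\langle Gu,u\rangle$. If $h$ is holomorphic on $\Sigma$ and*

$$|h(z)|\le1,\qquad|1-h(z)|\le2(|z|/\Lambda)^\beta\qquad(z\in\Sigma),\tag{3.4}$$

*then $\|h(G)u\|\ge1/2$.*

*Proof* Let $f(z)=(1-h(z))/z$. Treating $|z|\le\Lambda$ and $|z|\ge\Lambda$ separately gives $|f|\le2/\Lambda$. Put $y=f(G)u$, so that $Gy=u-h(G)u$. By Lemma 2.2, $\|y\|\le5/\Lambda$ and $\|Gy\|\le5$. Hence $\operatorname{Re}\langle Gy,y\rangle\le25/\Lambda$, and Lemma 2.3(a) yields

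$$|1-\langle h(G)u,u\rangle|=|\langle Gy,u\rangle|\le\sec\psi\cdot\frac5{\sqrt\Lambda}\cdot\frac{\sqrt\Lambda\cos\psi}{10}=\frac12.\qquad∎$$

**Proposition 3.5** *Let $G$ be $\alpha$-sectorial on a complex Hilbert space of dimension $d\le\infty$. Let $\|u\|=1$ and $\Lambda>100\sec^2\psi\,\operatorname{Re}\langle Gu,u\rangle$. Put $R_k=250\Lambda k^\alpha$ for integers $k\ge1$. Let $q$ be a polynomial satisfying (3.2) for some $t\ge0$ and $R_*>0$.*

(a) *If $d<\infty$, then $G$ has an eigenvalue of modulus at most $\Lambda d^\alpha$.*

(b) *If $d<\infty$ and $R_d\le R_*$, then $\|q(G)u\|\ge\frac1{10}2^{-d}e^{-tR_d}$.*

(c) *If $\alpha\le1/2$, $R_k\le R_*$ and $tR_k\le k$, then $\|q(G)u\|\ge\frac1{10}e^{-2k}$.*

*Proof* The hypotheses remain true for $G+\epsilon I$ with small $\epsilon>0$, and the conclusions pass to the limit $\epsilon\to0$. So we may assume that $G$ is strictly $\alpha$-sectorial. If $d<\infty$, let $\lambda_1,\dots,\lambda_d\in\Sigma$ be its eigenvalues, listed with algebraic multiplicity.

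(a) If all $|\lambda_j|>\Lambda d^\alpha$, then $h(z)=\prod_jB_{\lambda_j^\beta}(z^\beta)$ satisfies (3.4) by Lemma 2.4(a). But $h(G)=0$ by the Cayley–Hamilton theorem, contradicting Lemma 3.4.

(b) Write $R=R_d$. Number the eigenvalues so that $|\lambda_j|\le R/2$ exactly when $j\le\kappa$. Define

$$h(z)=\big(1+(2z/R)^\beta\big)^{-\kappa}\prod_{j>\kappa}B_{\lambda_j^\beta}(z^\beta).$$

By Lemma 2.4, $|h|\le1$ and $|1-h(z)|\le2d(2|z|/R)^\beta$, so (3.4) holds. Moreover, $|h(z)|\le X^{-\kappa}$, where $X=\max\{1,2|z|/R\}$.

Let $\tilde q$ be the Hermite interpolation polynomial of $1/q$ at $\lambda_1,\dots,\lambda_\kappa$. In Newton's form,

$$\tilde q(z)=\sum_{j=0}^{\kappa-1}c_j\prod_{i=1}^j(z-\lambda_i),\qquad c_j=\frac1{2\pi\mathrm i}\oint_{|w|=R}\frac{dw}{q(w)\prod_{i=1}^{j+1}(w-\lambda_i)}.$$

By (3.2), $|c_j|\le2e^{tR}(2/R)^j$. Since $(2/R)|z-\lambda_i|\le2X$ for $i\le\kappa$,

$$|h(z)\tilde q(z)|\le2e^{tR}X^{-\kappa}\sum_{j<\kappa}(2X)^j\le2^{d+1}e^{tR}.$$

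The function $h(1-\tilde qq)$ vanishes at every eigenvalue to at least its multiplicity. Hence $h(G)=(h\tilde q)(G)q(G)$, and Lemmas 2.2 and 3.4 give

$$\tfrac12\le\|h(G)u\|\le\tfrac52\,2^{d+1}e^{tR}\|q(G)u\|.$$

(c) Write $R=R_k$ and $\zeta=|z|/R$, and define

$$h(z)=E\big((250z/R)^\beta\big)^{2k}.$$

By Lemma 2.4(c), $h$ satisfies (3.4), and $|h(z)|\le e^{-250k\zeta}$ for $\zeta\ge1/50$.

Expand $1/q(z)=\sum_{j\ge0}c_j(z/R)^j$. Since $tR\le k$, Cauchy's estimate gives $|c_j|\le e^k$. Let $\tilde q$ be the sum of the terms with $j<k$. For all $z$,

$$|q(z)|\le e^{k\zeta},\qquad|\tilde q(z)|\le e^k(1+\zeta)^k\le e^{k(1+\zeta)}.$$

If $\zeta\le1/50$, then $|h\tilde q|\le e^{2k}$ and

$$|h(1-\tilde qq)|\le|q|\,|1/q-\tilde q|\le\frac{e^{k(1+\zeta)}\zeta^k}{1-\zeta}\le\frac{50}{49}\Big(\frac3{50}\Big)^k<\frac1{10}.$$

If $\zeta\ge1/50$, then $1+2\zeta\le52\zeta$. Thus $|h\tilde q|\le1$ and

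$$|h(1-\tilde qq)|\le2e^{k(1+2\zeta)-250k\zeta}\le2e^{-198k\zeta}<\frac1{10}.$$

Applying Lemmas 2.2 and 3.4 to $h=h(1-\tilde qq)+(h\tilde q)q$, we obtain

$$\tfrac12\le\|h(G)u\|\le\tfrac14+\tfrac52e^{2k}\|q(G)u\|.\qquad∎$$

**Theorem 3.6** *Consider a linear GSCFPP under the assumptions of this section. Let $0<\varepsilon\le e^{-10}$, and let $x\notin\Gamma$ satisfy*

$$\mu(x)\,m^\alpha\le10^{-7}(1-\vartheta)^2.\tag{3.5}$$

*If a run of Algorithm 3.1 from $x$ reaches accuracy $\varepsilon$ at step $n$, then*

$$n\ge10^{-7}\,\frac{(1-\vartheta)\,\ell}{\mu(x)\,m^\alpha}.$$

*Proof* Put $\mu=\mu(x)$, and let $u$ be the unit vector in the direction of $x-P_\Gamma x$. Then $\|q_n(G)u\|\le e^{-\ell}$. By Lemma 3.2,

$$100\sec^2\psi\,\operatorname{Re}\langle Gu,u\rangle\le\frac{100\mu}{1-\sin\psi}<400\mu.\tag{3.6}$$

We apply Proposition 3.5 with $\Lambda=400\mu$ and with $t$, $R_*$ from Lemma 3.3. Let $R=10^5\mu m^\alpha$. By (3.5), $R_k\le R\le R_*$ for every $k\le m$.

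If $d\le\ell$, then part (b) and $\ell\ge10$ give

$$tR\ge\ell-d\log2-\log10\ge\ell/15.$$

If $d>\ell$, take $k=\lfloor\ell/3\rfloor$. Then $\frac1{10}e^{-2k}>e^{-\ell}$, so part (c) forces $tR\ge tR_k>k\ge\ell/15$.

In both cases $n=\delta t/3\ge\delta\ell/(45R)$, which implies the claim. ∎

*Remark* 3.7 The numerical constants are not optimized, but a smallness condition such as (3.5) is necessary. Let $C_1=Q_2$ and $C_2=Q_1$ be the two axes of $\mathbb R^2$, with $A_i=I$, $\gamma_i=1$ and equal weights. Then $S=0$, so one step solves the problem exactly.

### 3.2 An example attaining the bound

We regard $\mathbb C^k\oplus\mathbb C^k$ as a real Hilbert space of dimension $4k$. For $\tau>0$ and a complex $k\times k$ matrix $X$, put

$$\mathcal G(X)=\{(x,\tau Xx):x\in\mathbb C^k\},\qquad J_X=(I+\tau^2X^*X)^{-1}.$$

The projection onto $\mathcal G(X)$ is

$$P_X(x,y)=(w,\tau Xw),\qquad w=J_X(x+\tau X^*y).\tag{3.7}$$

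The output constraint $Q=\mathcal G(Y)$, with $A=I$ and $\gamma=L$, contributes the factor $V_Y=(1-L)I+LP_Y$ to (1.1). By (3.7),

$$P_XV_Y(x,0)=(w,\tau Xw),\qquad w=J_X\big((1-L)I+LJ_Y+\tau^2LX^*YJ_Y\big)x.\tag{3.8}$$

All asymptotic statements below refer to $\tau\to0$, with the other data fixed.

**Lemma 3.8** (a) *The diagonal blocks of $P_XV_Y$ are*

$$I-\tau^2(X^*X+LY^*Y-LX^*Y)+O(\tau^4)\quad\text{and}\quad O(\tau^2).$$

*Those of $V_Y$ are $I-\tau^2LY^*Y+O(\tau^4)$ and $(1-L)I+O(\tau^2)$.*

(b) *Averaging $P_{\xi X}V_{\xi Y}$, $P_{\xi X}$ or $V_{\xi Y}$ over $\xi=\pm1$, or over the cube roots of unity, gives the block diagonal part of $P_XV_Y$, $P_X$ or $V_Y$, respectively.*

*Proof* For (a), insert $J_X=I-\tau^2X^*X+O(\tau^4)$ into (3.7) and (3.8). For the second block of $P_XV_Y$, note that $V_Y(0,y)=(O(\tau),O(1))$, so $w=O(\tau)$ when (3.7) is applied to this vector.

For (b), multiplying $X$ and $Y$ by $\xi$ conjugates each operator by $\operatorname{diag}(I,\xi I)$. This preserves the diagonal blocks and multiplies the other two by $\xi$ and $\bar\xi$. ∎

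To obtain any dimension $d\ge4k$, we add an orthogonal summand on which all the projections vanish. This does not affect any estimate below.

**Theorem 3.9** *Let $L\in(0,2)$, $\vartheta\in[0,1)$, $4\le d\le\infty$ and $0<\varepsilon\le e^{-10}$. There are linear GSCFPPs with $\dim\mathcal H=d$, $p=r=3$, $A_j=I$, $\gamma_j=L$, $\omega_j=1/3$, $\Gamma=\{0\}$ and arbitrarily small $\mu_*>0$ that have the following properties. Here $S'$ denotes the operator obtained by exchanging $Q_1$ and $Q_2$.*

(a) *For $S$, with $\vartheta_n\equiv\vartheta$ and $s_n\equiv1$, Algorithm 3.1 reaches accuracy $\varepsilon$ from every starting point at a step*

$$n\le36\,\frac{(1-\vartheta)\,\ell}{\mu_*\,m^\alpha}.$$

(b) *For $S'$, there is a starting point $x$ with $\mu(x)=\mu_*$ from which every run of Algorithm 3.1 needs at least $(1-\vartheta)\ell/(4\mu_*)$ steps. The plain iteration needs at least $\ell/(4\mu_*)$ steps.*

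(c) *If $d<\infty$, then $\operatorname{gap}(S)\ge\frac1{12}m^\alpha\operatorname{gap}(S')$.*

*Proof* Let $k=\lfloor m/4\rfloor$, and take $G_0$, $Z$, $\Theta$ and $\nu$ from (2.1). Since $k+1>m/4$ and $\alpha<1/2$,

$$\nu\le4(8/m)^\alpha<12m^{-\alpha}.\tag{3.9}$$

Put $X=\Theta^*Z/\sqrt2$ and $Y=Z/\sqrt{2L}$. Then

$$X^*X=LY^*Y=\tfrac12Z^*Z,\qquad X^*X+LY^*Y-LX^*Y=G_0.\tag{3.10}$$

With $\xi=e^{2\pi\mathrm i/3}$, define

$$C_j=\mathcal G(\xi^jX),\qquad Q_j=\mathcal G(\xi^jY),\qquad j=1,2,3.$$

Since $X$ is invertible, $\Gamma=\{0\}$. We show that all the claims hold for small $\tau$.

By Lemma 3.8(b), $M$ is block diagonal. Its first block is $(I-J_X)+L(I-J_Y)$, which is an increasing function of $Z^*Z$. Its second block is $(1+L)I+O(\tau^2)$. Thus, if $v$ is a unit eigenvector of $Z^*Z$ for $\nu$,

$$\mu_*=\mu((v,0))=\tau^2\nu+O(\tau^4).\tag{3.11}$$

(a) By Lemma 3.8 and (3.10),

$$S=\operatorname{diag}(I-\tau^2G_\tau,\ S_2),\qquad G_\tau\to G_0,\quad\|S_2\|=O(\tau^2).\tag{3.12}$$

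Let $n=\lceil3\delta\ell/\tau^2\rceil$. Evaluate (3.3) at $\tau^2z$, with $z$ in a bounded set. The proof of Lemma 3.3 gives $\eta_j=O(\tau^2)$ uniformly in $j$, so $\eta_j=\tau^2z+\vartheta\eta_{j-1}+O(\tau^4)$. Hence, uniformly in $j$ and $z$,

$$\eta_j=\tau^2z\,\frac{1-\vartheta^j}\delta+O(\tau^4).$$

It follows that $q_n(\tau^2z)=\prod_{j=1}^n(1-\eta_j)\to e^{-3\ell z}$ locally uniformly. By Cauchy's formula, $q_n(\tau^2G_\tau)\to e^{-3\ell G_0}$. Since $k\le\ell/4$, Lemma 2.5(b) gives

$$\|e^{-3\ell G_0}\|\le2^ke^{-3\ell/2}<e^{-\ell}.$$

The second components $y_j$ of the iterates satisfy $\|y_{j+1}\|\le3\|S_2\|\max\{\|y_j\|,\|y_{j-1}\|\}$. Once $3\|S_2\|\le1$, this gives $\|y_{n+1}\|\le3\|S_2\|\|y_1\|$. Therefore $\|q_n(I-S)\|\le\varepsilon$ for small $\tau$. Finally, (3.9) and (3.11) give $n\mu_*\to3\delta\ell\nu<36\delta\ell m^{-\alpha}$.

(b) After the exchange, $\mathcal G(\xi^jX)$ is paired with $\mathcal G(\xi^{-j}Y)$. By (3.8), the $j$th product maps $(v,0)$ to

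$$\big(w'+\xi^{-2j}w'',\ \tau X(\xi^jw'+\xi^{-j}w'')\big),$$

where $w'=J_X((1-L)I+LJ_Y)v$ and $w''$ does not depend on $j$. The average over $j$ is $(w',0)$. By (3.10), $w'$ is a multiple of $v$, and

$$S'(v,0)=(1-g)(v,0),\qquad g=\tau^2\nu+O(\tau^4).$$

For small $\tau$ we have $0<g\le\delta^2/8$ and $3g\le4\mu_*$. By Lemma 3.3, every run from $(v,0)$ satisfies

$$\|x_{n+1}\|=|q_n(g)|\ge e^{-3ng/\delta}\ge e^{-4n\mu_*/\delta}\qquad\text{for all }n.$$

For the plain iteration the same estimate holds with $\delta=1$. This proves (b).

(c) By (3.12), Lemma 2.5(a) and continuity of eigenvalues, $\operatorname{gap}(S)=\tau^2(1+o(1))$. Since $\operatorname{gap}(S')\le g$, the claim follows from (3.9). ∎

*Remark* 3.10 Part (a), applied at the point $x$ of part (b), shows that Theorem 3.6 is sharp up to an absolute constant, simultaneously in $L$, $\vartheta$, $d$ and $\varepsilon$. The run in (a) also satisfies (1.3) if the inertia is switched off after step $n$.

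Let $n_{\rm pl}(S)$ be the number of steps that the plain iteration needs to reach accuracy $\varepsilon$, in the worst case over starting points. Define $n_{\rm opt}(S)$ in the same way for Algorithm 3.1, with the best parameters chosen separately for each starting point.

**Corollary 3.11** *Let $S$ and $S'$ correspond to two pairings of a linear GSCFPP with equal weights.*

(a) *If $d<\infty$, then*

$$\frac{\operatorname{gap}(S)}{\operatorname{gap}(S')}\le\frac{4000}{2-L}\,d^\alpha.$$

*For every $4\le d<\infty$, this ratio can be at least $d^\alpha/12$.*

(b) *If $0<\varepsilon\le e^{-10}$ and $0<\mu_*m^\alpha<10^{-7}(1-\vartheta)^2$, then*

$$\frac{n_{\rm pl}(S')}{n_{\rm opt}(S)}\le\frac{11\cdot10^7}{2-L}\cdot\frac{m^\alpha}{1-\vartheta}.$$

*For every $4\le d\le\infty$, under the same restrictions, this ratio can be at least $m^\alpha/(144(1-\vartheta))$.*

*Proof* If $d<\infty$, apply Proposition 3.5(a) and (3.6) at a minimizer of $\mu$. This gives an eigenvalue $\lambda$ of $G$ with $|\lambda|\le400\mu_*d^\alpha$. Since $\rho(S)\ge1-|\lambda|$, we obtain, together with (3.1),

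$$\frac{2-L}{10}\,\mu_*\le\operatorname{gap}(S)\le400\,\mu_*d^\alpha.\tag{3.13}$$

The same bounds hold for $S'$, and the upper bound in (a) follows.

For (b), (3.1) gives $n_{\rm pl}(S')\le11\ell/((2-L)\mu_*)$. Letting $\mu(x)$ tend to $\mu_*$ in Theorem 3.6 gives $n_{\rm opt}(S)\ge10^{-7}\delta\ell/(\mu_*m^\alpha)$.

The examples come from Theorem 3.9, with $\ell\ge\max\{d,10\}$ for (a). ∎

## 4 Applications

We first consider a consistent linear GSCFPP with $p<r$, weights $1/r$ and $\gamma_j\|A_j\|^2\le L<2$. Let $S_{\rm id}$ be the operator (1.1) with $U_{p+1}=\dots=U_r=I$. Let $S_{\rm rep}$ be the one with $U_{p+1}=U_1$, $U_{p+2}=U_2$, and so on. These are the two options in [5, Sect. 3]. Either can be much faster than the other.

**Theorem 4.1** *Let $\alpha$ be given by (1.4) and let $1\le d<\infty$. Both ratios $\operatorname{gap}(S_{\rm id})/\operatorname{gap}(S_{\rm rep})$ and $\operatorname{gap}(S_{\rm rep})/\operatorname{gap}(S_{\rm id})$ are at most*

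$$\frac{4000}{2-L}\Big\lceil\frac rp\Big\rceil d^\alpha.$$

*For $p=4$, $r=6$ and every $d\ge4$, each of them is at least $Ld^\alpha/15$ for some problem.*

*Proof* Since $I=P_{\mathcal H}$, (3.13) applies to both operators. The corresponding operators $M$ satisfy $M_{\rm id}\le M_{\rm rep}\le\lceil r/p\rceil M_{\rm id}$, which gives the upper bound.

For the examples, let $k=\lfloor d/4\rfloor$ and take $X$, $Y$ as in (3.10). Take $v$ from Lemma 2.5(c) and put $\sigma=\|G_0v\|$, so that $0<\sigma\le(8/d)^\alpha$. Choose a unitary matrix $\Omega$ with $G_0v=\sigma\Omega v$, and put $c=\sqrt{\sigma/L}$. For unitary matrices $\Omega'$ and $\Omega''$, let $A_j=I$, $\gamma_j=L$ and

$$C_{1,2}=\mathcal G(\pm cI),\qquad C_{3,4}=\mathcal G(\pm X),$$

$$Q_{1,2}=\mathcal G(\pm c\,\Omega'),\qquad Q_{3,4}=\mathcal G(\pm Y),\qquad Q_{5,6}=\mathcal G(\pm c\,\Omega''),$$

where odd indices carry the plus sign. Then $\Gamma=\{0\}$.

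By Lemma 3.8, both operators are block diagonal, and their second blocks have norm at most $1/2$ for small $\tau$. Their first blocks are $I-\frac{\tau^2}3G_{\rm id}+O(\tau^4)$ and $I-\frac{\tau^2}3G_{\rm rep}+O(\tau^4)$, where

$$G_{\rm id}=G_0+\sigma\big((1/L+2)I-\Omega'\big),\qquad G_{\rm rep}=G_0+\sigma\big((2/L+2)I-\Omega'-\Omega''\big).$$

So each gap, divided by $\tau^2/3$, tends to the least real part of an eigenvalue of the corresponding matrix.

If $(\Omega',\Omega'')=(\Omega,-\Omega)$, then the only eigenvalue of $G_{\rm rep}$ exceeds $1$, while $G_{\rm id}v=\sigma(1/L+2)v$. If $(\Omega',\Omega'')=(I,\Omega)$, then the only eigenvalue of $G_{\rm id}$ exceeds $1$, while $G_{\rm rep}v=\sigma(2/L+1)v$. In each case the relevant ratio has lower limit at least $L/(5\sigma)>Ld^\alpha/15$. ∎

Next, let $C_1,\dots,C_p$ be linear subspaces of $\mathbb R^d$ with intersection $\{0\}$, and put

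$$S_{\rm cyc}=P_{C_p}\cdots P_{C_1},\qquad S_{\rm sim}=\frac1p\sum_{j=1}^pP_{C_j}.$$

**Theorem 4.2** *For each $p\ge3$ there are constants $K_p,K_p'>0$ with the following properties. All such subspaces satisfy*

$$\operatorname{gap}(S_{\rm cyc})\le K_p\,d^{1-2/p}\operatorname{gap}(S_{\rm sim}).$$

*For every $d\ge4$, some such subspaces satisfy $\operatorname{gap}(S_{\rm cyc})\ge K_p'\,d^{1-2/p}\operatorname{gap}(S_{\rm sim})$.*

*Proof* In this proof $\alpha=1-2/p$, so $\sin\psi=\cos(\pi/p)$. Put $g=\operatorname{gap}(S_{\rm sim})>0$. Since $S_{\rm sim}$ is positive semidefinite,

$$g=\min_{\|v\|=1}\frac1p\sum_j\operatorname{dist}^2(v,C_j).\tag{4.1}$$

If $pg\ge1/2$, then $\operatorname{gap}(S_{\rm cyc})\le1\le2pg$. So assume $pg<1/2$, and let $G=(I-S_{\rm cyc})|_{C_p}$.

For $x$ in the complexification of $C_p$, put $y_0=x$, $y_j=P_{C_j}y_{j-1}$ and $f_j=x-y_j$. The vector $f_j-f_{j-1}$ is orthogonal to $y_j=x-f_j$. Therefore

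$$\langle Gx,x\rangle=\langle f_{p-1},x\rangle=\sum_{j=1}^{p-1}\langle f_j-f_{j-1},f_j\rangle=\sum_{j=1}^{p-1}\|f_j\|^2-\sum_{j=2}^{p-1}\langle f_{j-1},f_j\rangle.\tag{4.2}$$

The adjacency matrix of a path with $p-1$ vertices has norm $2\cos(\pi/p)$. So the last sum has modulus at most $\sin\psi\sum_j\|f_j\|^2$, and $G$ is $\alpha$-sectorial.

Let $v$ attain (4.1) and take $x=P_{C_p}v$, so that $\|x\|^2\ge1/2$. From $\|v-y_j\|\le\operatorname{dist}(v,C_j)+\|v-y_{j-1}\|$ we obtain

$$\|v-y_j\|\le\sum_{i=1}^p\operatorname{dist}(v,C_i)\le p\sqrt g\qquad(0\le j<p).$$

Thus $\|f_j\|\le2p\sqrt g$, and (4.2) gives $\langle Gx,x\rangle\le16p^3g\|x\|^2$. Proposition 3.5(a), with $\Lambda=2000p^3g\sec^2\psi$, now gives $\operatorname{gap}(S_{\rm cyc})\le\Lambda d^\alpha$.

For the example, let $k=\lfloor d/4\rfloor$ and use (2.1) with the present $\alpha$. For $0\le j\le p$, put

$$c_j=\sqrt{2/p}\,\sin(\pi j/p),\qquad X_j=c_j\Theta^{-j}Z,$$

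and let $C_j=\mathcal G(X_j)$ for $1\le j\le p$. Then $X_0=X_p=0$ and $C_1\cap C_p=\{0\}$. Moreover, $\sum_jc_j^2=1$ and $\sum_jc_jc_{j-1}=\cos(\pi/p)$.

By (3.7), $P_{C_j}$ maps $(w,\tau X_{j-1}w)$ to the point of $C_j$ with first component $J_{X_j}(I+\tau^2X_j^*X_{j-1})w$. Hence, on the subspace $C_p=\mathbb C^k\oplus\{0\}$, which contains its range, $S_{\rm cyc}$ equals

$$I-\tau^2\sum_{j=1}^pX_j^*(X_j-X_{j-1})+O(\tau^4)=I-\tau^2G_0+O(\tau^4).$$

So $\operatorname{gap}(S_{\rm cyc})=\tau^2(1+o(1))$.

If $v$ is a unit eigenvector of $Z^*Z$ for $\nu$, then $\operatorname{dist}^2((v,0),C_j)\le\tau^2c_j^2\nu$. By (4.1) and (2.1),

$$\operatorname{gap}(S_{\rm sim})\le\frac{\tau^2\nu}p\le\frac{\tau^2(8/d)^\alpha}{p\,(1-\cos(\pi/p))}.$$

Taking $\tau$ small completes the proof. ∎

## 5 Conclusion

The pairing of constraints in (1.1) plays no role in the convergence theorem of [5], but it can change the speed by an unbounded factor. For linear problems with equal weights and fixed $L$, the largest change in the spectral gap has order $d^\alpha$, where $\alpha=\frac2\pi\arcsin(\sqrt L/2)$. In the ill-conditioned regime (3.5), no choice of pairing, relaxation and inertia bounded by $\vartheta$ improves on the order (1.5), and three pairs of subspaces attain it.

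Our examples belong to the general class of problems treated in [5]. Our upper limits on the gain use linearity, and we do not know the largest possible gain for general convex sets.
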